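# A Short Proof of Last-Iterate Convergence for Scale-Invariant Regret Matching$^+$

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret Matching$^+$ (RM$^+$) solves zero-sum games without a step size, but the strategies it plays need not converge. Two predictive variants, IREG-PRM$^+$ and IRO-PRM$^+$, are known to approach the Nash equilibrium set in every two-player zero-sum matrix game. We give one short, elementary proof for both. A player's gain from deviating is at most the change in that player's regret vector, so it suffices to bound how much the regret vectors move. Three inequalities for one measure of this movement show that the duality gaps are square summable. This yields last-iterate convergence and an $\mathcal O(\sqrt T)$ cumulative gap for both dynamics, starting from zero regret. The minimax theorem is the only outside result used.

## 1 Introduction

Regret matching and RM$^+$ are the standard local learners in counterfactual regret minimization (Hart & Mas-Colell, 2000; Zinkevich et al., 2007; Tammelin, 2014). They need no tuning and are unaffected by the scale of the payoffs. Their classical guarantees concern time averages. The current strategies of RM$^+$, and of its predictive version (Farina et al., 2021), are observed to oscillate even in a $3\times3$ game (Farina et al., 2023; Cai et al., 2025).

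Zhang et al. (2025) stabilized predictive RM$^+$ by shifting each prediction so that it preserves the norm of the regret vector. With an extragradient prediction, their learner is called IREG-PRM$^+$. With the previous utility as its prediction, it is called IRO-PRM$^+$. Anonymous (2026, Theorems 5.1 and 5.2) proved that both dynamics converge to the equilibrium set, and that the first has cumulative duality gap $\mathcal O(\sqrt T)$. Li & Huang (2026a) and Sullins & Kash (2026) give other convergence proofs, each for one of the two predictions.

These proofs first show that the *strategies* move little. They then need a second argument to explain why little movement means a small gap. Strategies also depend discontinuously on the regret vector at zero, where the dynamics start, so players with zero regret receive a separate analysis.

We measure the movement of the *regret vectors*. Each update adds the vector of deviation gains, adds a nonnegative constant, and clips at zero. The last two operations can only raise a coordinate. Every deviation gain is therefore at most the increase of the corresponding coordinate, even at the zero vector. This observation replaces the second argument.

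The resulting proof is simpler in three respects. First, it reads the gap directly from the update, with no geometric lemma on best responses and no analysis of fixed points. Second, it does not split according to which players acquire nonzero regret, since leaving zero only contributes an additive constant. Finally, it treats both predictions at once and uses no regret bound. The complete proof is in Appendix A.

## 2 Related Literature

**The extragradient dynamics.** Zhang et al. (2025) prove a regret bound of RVU type (Syrgkanis et al., 2015). They use it to bound the squared movement of the strategies, and reach a best-iterate guarantee through a one-step improvement property. Li & Huang (2026a, Remark 1) note that these results also imply convergence to the equilibrium set. Li and Huang themselves bound the regret norms explicitly, identify the limit points as fixed points of the update map, and prove convergence to a single equilibrium. Anonymous (2026) bounds the best-response residual for the predicted utility by examining clipped and surviving coordinates. That bound is then transferred to the played profile.

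**The optimistic dynamics.** Anonymous (2026) shows that the gap of IRO-PRM$^+$ vanishes, through a second self-bounding argument with a logarithmic term. Such a term also appears in the explicit norm bound of Li & Huang (2026b), who go on to prove local linear rates. Sullins & Kash (2026) prove that the gaps are square summable. They combine the RVU bound, a threshold argument on the product of the two regret norms, and a residual lemma for the predicted utility. Thus, the convergence statements of Theorem 5.1 are known, and our contribution is the proof. Table 1 compares the routes.

Table 1: Ingredients of the convergence proofs. The second and third rows follow the proofs and outlines in the main texts of those papers.

| Proof | Dynamics | Passage to the gap | Zero regret vectors |
|---|---|---|---|
| Anonymous (2026) | both, in two proofs | residual lemma and transfer lemmas | three cases in each proof |
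| Li & Huang (2026a) | IREG-PRM$^+$ | limit set and fixed points | separate lemma |
| Sullins & Kash (2026) | IRO-PRM$^+$ | residual lemma and transfer | separate appendix |
| **This paper** | **both, in one proof** | $[v]_+\ge v$ | **additive constant** |

**Ideas used in our proof.** We borrow the following ingredients and prove each of them below.

- The one-round relations of Lemma A.1 come from the analysis of Zhang et al. (2025) and are collected by Anonymous (2026, Lemma B.4).
- Charging the movement after an update to the increase of the unsquared norm is the idea of Sullins & Kash (2026, Lemma 1).
- Pairing the regret vectors with an equilibrium is used by Nguyen et al. (2026) and Li & Huang (2026a). It rests on the Minty condition, as in Cai et al. (2025).
- Closing the norm bound with a quadratic inequality follows Zhang et al. (2025, Theorem 5.5), Li & Huang (2026a, Theorem 1), and Anonymous (2026). The stability of normalization away from zero is used by Farina et al. (2023).

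**Non-predictive RM$^+$.** In potential games, analyses of plain RM$^+$ control deviation gains through the growth or the increments of the regret vector (Anagnostides et al., 2025; Dewasurendra & Jayawardhana, 2026; arXiv:2612.30801, Appendix A.3). Our gap estimate carries this idea over to the shifted predictive update.

## 3 Preliminaries

**Matrix game and duality gap.** Let $A\in\mathbb R^{d_x\times d_y}$. Player $x$ maximizes $x^{\mathsf T}Ay$ over the probability simplex $\Delta_{d_x}$, and Player $y$ minimizes it over $\Delta_{d_y}$. The duality gap
$$\operatorname{Gap}(x,y)=\max_j\,(Ay)_j-\min_k\,(A^{\mathsf T}x)_k \tag{1}$$
is the sum of the two players' best gains from deviating. It is a continuous nonnegative function whose zero set is the set $Z^\star$ of Nash equilibria. The minimax theorem states that $Z^\star\neq\varnothing$ (von Neumann, 1928).

**Self-play.** In round $t$, the players choose $(z_x^t,z_y^t)=(x^t,y^t)$. Their utility vectors and deviation gains are
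$$u_x^t=Ay^t,\qquad u_y^t=-A^{\mathsf T}x^t,\qquad f_i^t=u_i^t-\langle u_i^t,z_i^t\rangle\mathbf 1\quad(i\in\{x,y\}). \tag{2}$$
The realized payoffs cancel, so
$$\operatorname{Gap}(x^t,y^t)=\sum_i\max_j\,(f_i^t)_j. \tag{3}$$
For the same reason, every equilibrium $(z_x^\star,z_y^\star)=(x^\star,y^\star)$ satisfies
$$\sum_i\langle f_i^t,z_i^\star\rangle=(x^\star)^{\mathsf T}Ay^t-(x^t)^{\mathsf T}Ay^\star\ge0. \tag{4}$$

**Other notation.** Put $d=\max\{d_x,d_y\}$ and $L=\max_{j,k}|A_{jk}|$. The norm $\|\cdot\|$ is Euclidean, so $\|v\|\le\|v\|_1\le\sqrt d\,\|v\|$ for the vectors of either player. Vector inequalities and the positive part $[v]_+$ are coordinatewise. For nonzero $q\ge0$, let $N(q)=q/\|q\|_1$.

## 4 Predictive RM$^+$ Dynamics

We use the learner of Zhang et al. (2025), with the conventions at zero specified by Anonymous (2026).

### 4.1 Common learner update

We omit the player index. The learner stores a regret vector $q^t\ge0$ and a carried strategy $\widetilde z^t$. Initially, $q^1=0$ and $\widetilde z^1$ is arbitrary. Round $t$ begins with a prediction $\widehat m^t$.

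If $q^t\ne0$, the learner accepts $m^t=\widehat m^t$ and computes
$$r^t=q^t+m^t-\gamma^t\mathbf 1,\qquad p^t=[r^t]_+,\qquad z^t=N(p^t), \tag{5}$$
where $\gamma^t$ is chosen so that $\|p^t\|=\|q^t\|$. Exactly one such shift exists, because $\gamma\mapsto\|[q^t+m^t-\gamma\mathbf 1]_+\|$ decreases continuously from $\infty$ to $0$, and strictly while positive. If $q^t=0$, the learner sets $m^t=r^t=p^t=0$, $\gamma^t=0$, and $z^t=\widetilde z^t$.

After playing $z^t$ and observing $u^t$, it computes
$$g^t=(u^t-m^t)-\langle u^t-m^t,z^t\rangle\mathbf 1,\qquad q^{t+1}=[r^t+g^t]_+. \tag{6}$$
It carries $\widetilde z^{t+1}=N(q^{t+1})$ if $q^{t+1}\ne0$, and $\widetilde z^{t+1}=z^t$ otherwise.

Whether or not $q^t$ is zero, we have
$$r^t=q^t+m^t-\gamma^t\mathbf 1,\quad p^t=[r^t]_+=\|p^t\|_1z^t,\quad q^t=\|q^t\|_1\widetilde z^t,\quad\|p^t\|=\|q^t\|. \tag{7}$$

### 4.2 The two predictions

**IREG-PRM$^+$.** The extragradient prediction is the utility at the carried profile:
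$$\widehat m_x^t=A\widetilde y^t,\qquad\widehat m_y^t=-A^{\mathsf T}\widetilde x^t,\qquad\text{where }(\widetilde x^t,\widetilde y^t)=(\widetilde z_x^t,\widetilde z_y^t). \tag{8}$$

**IRO-PRM$^+$.** The optimistic prediction is the latest observed utility:
$$\widehat m_i^t=u_i^{t-1},\qquad\text{where }u_i^0=0. \tag{9}$$

## 5 Last-Iterate Convergence Guarantees

### 5.1 IREG-PRM$^+$ and IRO-PRM$^+$

Let $\varepsilon$ be the smallest nonzero value taken by $\|q_x^t\|$ or $\|q_y^t\|$, with $\varepsilon=1$ if there is none. These norms never decrease (Lemma A.1), so the minimum exists and is attained at one player's first nonzero regret vector. It does not depend on the horizon.

**Theorem 5.1** (Last-iterate convergence of both dynamics)**.** *Run IREG-PRM$^+$ or IRO-PRM$^+$ on any payoff matrix $A$, with $q_x^1=q_y^1=0$ and any initial strategies. Put $B=4\sqrt d\,L+256\,d^2L^2/\varepsilon$. Then $\|q_x^t\|+\|q_y^t\|\le B$ for all $t$, and*
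$$\sum_{t=1}^\infty\operatorname{Gap}(x^t,y^t)^2\le16\sqrt d\,B^2. \tag{10}$$
*Consequently,*
$$\operatorname{Gap}(x^t,y^t)\to0,\qquad\operatorname{dist}\big((x^t,y^t),Z^\star\big)\to0,\qquad\sum_{t=1}^T\operatorname{Gap}(x^t,y^t)\le4d^{1/4}B\sqrt T.$$

This contains Theorems 5.1 and 5.2 of Anonymous (2026) under the same hypotheses. The constants in that paper also depend on the early nonzero regret norms.

The argument of Nguyen et al. (2026), which Li & Huang (2026a) adapted to IREG-PRM$^+$, then gives a single limit for both dynamics. Appendix B contains this supplement, which is not needed for Theorem 5.1.

**Corollary 5.2** (Convergence to one equilibrium)**.** *In the setting of Theorem 5.1, $(x^t,y^t)$ converges to a point of $Z^\star$.*

### 5.2 Proof sketch of Theorem 5.1

In round $t$, each regret vector takes two *half-steps*, $q^t\to p^t$ and $p^t\to q^{t+1}$. Give a half-step $a\to b$ the *cost*
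$$c(a,b)=\frac{\|b-a\|^2}{\|b\|_1}\quad(b\ne0),\qquad c(a,0)=0.$$
The proof compares the total cost with the final size of the regret vectors:
$$E_T=\sum_{t=1}^T\sum_i\big[c(q_i^t,p_i^t)+c(p_i^t,q_i^{t+1})\big],\qquad\rho_T=\|q_x^{T+1}\|+\|q_y^{T+1}\|.$$

**(1) A gap forces movement.** The update satisfies $f^t\le q^{t+1}-q^t$, which gives
$$\sum_{t=1}^T\operatorname{Gap}(x^t,y^t)^2\le4\sqrt d\,\rho_TE_T. \tag{11}$$

**(2) The cost is at most linear in the size.** The costs telescope against $\sum_i\big(\|q_i^t\|+\langle q_i^t,z_i^\star\rangle\big)$, so
$$E_T\le4\rho_T. \tag{12}$$

**(3) The cost is at least quadratic in the size.** Once nonzero, a squared norm grows only through prediction errors, and these require the opponent to move. With $K=32d^2L^2/\varepsilon$,
$$\rho_T^2\le16dL^2+2KE_T. \tag{13}$$

Inequalities (12) and (13) bound $\rho_T$ and $E_T$, and (11) finishes the proof.

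## 6 Conclusion

Following the regret vectors reduces last-iterate convergence of both dynamics to three elementary inequalities. Only the third uses the choice of prediction. The first two give $\sum_{t\le T}\operatorname{Gap}(x^t,y^t)^2\le16\sqrt d\,\rho_T^2$ for arbitrary predictions. Hence, any prediction rule that keeps the regret vectors bounded converges to the equilibrium set. The argument gives no rate for an individual iterate, for which Li & Huang (2026a;b) have conditional linear bounds.

## References

Ioannis Anagnostides, Emanuel Tewolde, Brian Hu Zhang, Ioannis Panageas, Vincent Conitzer, and Tuomas Sandholm. Convergence of regret matching in potential games and constrained optimization. *arXiv:2510.17067*, 2025.

Anonymous. Last-iterate convergence of parameter-free and scale-invariant regret matching$^+$. Submission to ICLR 2027, 2026.

Yang Cai, Gabriele Farina, Julien Grand-Clément, Christian Kroer, Chung-Wei Lee, Haipeng Luo, and Weiqiang Zheng. Last-iterate convergence properties of regret-matching algorithms in games. In *ICLR*, 2025.

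Pahan Dewasurendra and Subhashini Jayawardhana. Self-bounding regret matching+ in potential games and product-simplex optimization. *arXiv:2608.17417*, 2026.

*Does regret matching converge in potential games?* arXiv:2612.30801, 2026.

Gabriele Farina, Christian Kroer, and Tuomas Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. In *AAAI*, 2021.

Gabriele Farina, Julien Grand-Clément, Christian Kroer, Chung-Wei Lee, and Haipeng Luo. Regret matching$^+$: (In)stability and fast convergence in games. In *NeurIPS*, 2023.

Sergiu Hart and Andreu Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

Boning Li and Longbo Huang. Why last-iterate scale-invariant regret matching converges linearly? *arXiv:2609.38162*, 2026a.

Boning Li and Longbo Huang. Linear last-iterate convergence of single-call scale-invariant regret matching. *arXiv:2611.36410*, 2026b.

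Anh Duc Nguyen, Ioannis Anagnostides, Brian Hu Zhang, and Tuomas Sandholm. On the convergence of alternating regret matching algorithms. *arXiv:2611.02521*, 2026.

Michael Sullins and Ian A. Kash. IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence. *arXiv:2610.19016*, 2026.

Vasilis Syrgkanis, Alekh Agarwal, Haipeng Luo, and Robert E. Schapire. Fast convergence of regularized learning in games. In *NeurIPS*, 2015.

Oskari Tammelin. Solving large imperfect information games using CFR+. *arXiv:1407.5042*, 2014.

John von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen*, 100:295–320, 1928.

Brian Hu Zhang, Ioannis Anagnostides, and Tuomas Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. *arXiv:2510.04407*, 2025. Numbering follows the February 2026 version.

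Martin Zinkevich, Michael Johanson, Michael Bowling, and Carmelo Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.

## A Proofs for Theorem 5.1

### A.1 Additional notation

We use $c$, $E_T$, $\rho_T$, and $K$ from Section 5.2, and set $\delta_i^t=\langle m_i^t,z_i^t\rangle-\gamma_i^t$. Note that $\delta_i^t=0$ when $q_i^t=0$. For a fixed player and round, we drop the indices and write $q^+$ for $q^{t+1}$.

### A.2 Proof of Theorem 5.1

*Proof.* We need one lemma, proved in Appendix A.3.

**Lemma A.1** (One round)**.** *Every round of the learner satisfies:*

*(a)* $f+\delta\mathbf 1\le q^+-q$;

*(b)* $\|p-q\|^2=2\delta\|p\|_1$ *and* $\delta\ge0$;

*(c)* $\|q^+-p\|^2\le\|q^+\|^2-\|q\|^2\le\|g\|^2$.

By (c) and $\|p\|=\|q\|$, no half-step decreases the Euclidean norm. In particular, a half-step that ends at zero also starts there.

**Step 1: proof of (11).** By (a) and $\delta\ge0$,
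$$\max_jf_j\le\|q^+-q\|\le\|p-q\|+\|q^+-p\|.$$
By (3), the gap in a round is therefore at most the total length of its four half-steps. Its square is at most four times the sum of their squared lengths. Each half-step $a\to b$ in the first $T$ rounds has
$$\|b-a\|^2=\|b\|_1\,c(a,b)\le\sqrt d\,\rho_T\,c(a,b).$$
Summing gives (11).

**Step 2: proof of (12).** By (b), (c), and $\|q^+\|+\|q\|\le2\|q^+\|_1$,
$$c(q,p)=2\delta,\qquad c(p,q^+)\le2\big(\|q^+\|-\|q\|\big).$$
Fix $z^\star\in Z^\star$. Take the inner product of (a) with $z_i^\star$, add over the players, and use (4):
$$0\le\delta_x^t+\delta_y^t\le\sum_i\langle q_i^{t+1}-q_i^t,z_i^\star\rangle. \tag{14}$$
The bounds on both kinds of cost now telescope. Since $q_i^1=0$ and $\|z_i^\star\|\le1$,
$$E_T\le2\sum_i\big(\langle q_i^{T+1},z_i^\star\rangle+\|q_i^{T+1}\|\big)\le4\rho_T.$$

**Step 3: proof of (13).** As the regret vector runs through $q^1,p^1,q^2,\dots$, the strategy runs through $\widetilde z^1,z^1,\widetilde z^2,\dots$. Let a half-step $a\to b$ take the strategy from $v$ to $w$. By (7), $a=\|a\|_1v$ and $b=\|b\|_1w$, so
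$$\|b\|_1(w-v)=(b-a)+\big(\|a\|_1-\|b\|_1\big)v.$$
The right-hand side has $\ell_1$ norm at most $2\|b-a\|_1\le2\sqrt d\,\|b-a\|$. Either $\|b\|_1\ge\varepsilon$, or $b=0$ and the learner keeps $w=v$. Hence,
$$\|w-v\|_1^2\le\frac{4d}{\varepsilon}\,c(a,b). \tag{15}$$

Consider a round with $q_x^t\ne0$, so that $t\ge2$. The error $u_x^t-m_x^t$ equals $A(y^t-\widetilde y^t)$ under (8) and $A(y^t-y^{t-1})$ under (9). For either prediction, each entry of $g_x^t$ has absolute value at most
$$2L\big(\|y^t-\widetilde y^t\|_1+\|\widetilde y^t-y^{t-1}\|_1\big).$$
Squaring, summing over the entries, and applying (15), we get
$$\|g_x^t\|^2\le K\big[c(q_y^t,p_y^t)+c(p_y^{t-1},q_y^t)\big]. \tag{16}$$
Among the rounds with $q_x^t=0$, at most one increases $\|q_x^t\|$. In that round $m_x^t=0$, so $\|g_x^t\|^2\le4dL^2$. The same bounds hold with the players exchanged.

Now sum the upper bound in (c) over the rounds $t\le T$ in which a player's norm increases. Each half-step is charged at most once, so
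$$\tfrac12\rho_T^2\le\|q_x^{T+1}\|^2+\|q_y^{T+1}\|^2\le8dL^2+KE_T.$$
This is (13).

**Combining the steps.** By (12) and (13), $\rho_T^2\le16dL^2+8K\rho_T$. Thus, $\rho_T\le4\sqrt d\,L+8K=B$ and $E_T\le4B$ for every $T$. Substituting into (11) proves (10).

It follows that the gap tends to zero. Every cluster point of $(x^t,y^t)$ then has zero gap, and compactness gives $\operatorname{dist}((x^t,y^t),Z^\star)\to0$. The cumulative bound follows from (10) by the Cauchy–Schwarz inequality. □

### A.3 Proof of Lemma A.1

*Proof.* By (6) and (7), $\langle r,p\rangle=\|p\|^2$ and $\langle g,p\rangle=\|p\|_1\langle g,z\rangle=0$.

(a) Substituting the definitions gives $q^+\ge r+g=q+f+\delta\mathbf 1$.

(b) Since $\|p\|=\|q\|$,
$$\|p-q\|^2=2\langle p-q,p\rangle=2\langle r-q,p\rangle=2\langle m-\gamma\mathbf 1,p\rangle=2\delta\|p\|_1.$$
This shows $\delta\ge0$ when $p\ne0$. When $p=0$, we have $q=0$ and $\delta=0$.

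(c) Since $p\ge0$, we have $\langle q^+,p\rangle\ge\langle r+g,p\rangle=\|p\|^2$. Expanding the square yields
$$\|q^+-p\|^2\le\|q^+\|^2-\|p\|^2=\|q^+\|^2-\|q\|^2.$$
Finally, $r\le p$ gives $0\le q^+\le[p+g]_+$, so $\|q^+\|^2\le\|p+g\|^2=\|q\|^2+\|g\|^2$. □

## B Proof of Corollary 5.2

*Proof.* The total cost is finite, so (15) gives $z_i^t-\widetilde z_i^t\to0$. Let $(\bar q,\bar z)$ be a cluster point of the bounded sequence of joint states $(q^t,\widetilde z^t)$. Then $\bar z\in Z^\star$ by Theorem 5.1, and $\bar q_i=\|\bar q_i\|_1\bar z_i$ by (7). Since the norms never decrease, $\|q_i^t\|\le\|\bar q_i\|$ for all $t$.

Put $h_i^t=\langle\bar q_i-q_i^t,\bar z_i\rangle$. This is nonnegative, because $\langle q_i^t,\bar z_i\rangle\le\|\bar q_i\|\|\bar z_i\|=\langle\bar q_i,\bar z_i\rangle$. By (14) with $z^\star=\bar z$, the sum $h_x^t+h_y^t$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. Therefore,
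$$\|q_i^t-\bar q_i\|^2\le2\langle\bar q_i-q_i^t,\bar q_i\rangle=2\|\bar q_i\|_1h_i^t\to0.$$
If $\bar q_i\ne0$, then $\widetilde z_i^t=N(q_i^t)$ for large $t$, and this tends to $\bar z_i$. If $\bar q_i=0$, the regret vector is always zero and the strategy never changes. In both cases, $z_i^t\to\bar z_i$. □
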